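# Sharp frame-rate thresholds for untangling curves with the Reeds–Shepp metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertrand and Laville proposed to untangle crossing point sources by lifting dynamic optimal transport to the position-orientation space, and supported the idea numerically. We determine when their convex problem succeeds. For $N$ independent planar sources moving along curves of bounded curvature, it links all detections correctly from about $(N^2\log N)^{1/3}$ frames, provided the relaxation parameter $\varepsilon$ is at most the time step. No method can do with fewer frames on this class, whereas the Benamou–Brenier energy needs $N^2$. The choice of $\varepsilon$ is decisive: with any fixed $\varepsilon\in(0,1)$ the lift needs $N^4$ frames. We find the threshold for every scaling of $\varepsilon$ bounded away from $1$ and in every dimension. The main tool is an exact dual certificate which tolerates many close encounters between sources.

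## 1. Introduction and contributions

This work concerns the recovery of crossing trajectories from a stack of frames. Dynamic off-the-grid methods reconstruct a measure on paths under the Benamou–Brenier penalty [4, 5, 9], which tends to replace a crossing by a rebound. To prevent this, Bertrand and Laville [3], inspired by [6, 8], give each path an unobserved orientation and measure its action with a relaxed Reeds–Shepp metric. They prove $\Gamma$-convergence of several discretisations and recover phantoms with two or three sources. They do not prove that the minimiser untangles.

In applications such as ultrasound localisation microscopy [10], one wants to know how many sources can be followed at a given frame rate. We answer this for $N$ independent sources observed in $T+1$ frames over a unit time. In the table, as $N,T\to\infty$, a value of $T$ much larger than the entry suffices for every law in our class. A much smaller value fails for some law.

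| Method | $d=2$ | $d\ge3$ |
|---|---|---|
| Benamou–Brenier | $N^2$ | $N^{2/(d-1)}$ |
| Reeds–Shepp, fixed $0<\varepsilon<1$ | $N^4$ | $N^{4/(d-1)}$ |
| Reeds–Shepp, $0\le\varepsilon\le1/T$ | $(N^2\log N)^{1/3}$ | $N^{2/(2d-1)}$ |
| Best possible method | $(N^2\log N)^{1/3}$ | $N^{2/(2d-1)}$ |

The closest guarantees for lifted off-the-grid models assume uniform rectilinear motion [1, 11]. Second-order priors on paths appear in [2, 12]. On the probabilistic side, tracking was cast as a planted matching problem in [7]. Kunisky and Niles-Weed [13] found the threshold for two frames with Gaussian displacements, and asked, for Brownian particles, whether treating all frames jointly can help. The first row of the table is an easy analogue of their theorem. Recent work treats several Gaussian views of a static cloud [17, 18], including by linear programming [17], and the ambiguity caused by two-point exchanges [19]. To our knowledge, no recovery threshold was known for the Reeds–Shepp lift.

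The difficulty is that the hidden orientation couples all frames. The problem is therefore the linear relaxation of a multidimensional assignment problem [16], and fractional solutions must be excluded. Moreover, at the optimal planar frame rate, a source can cheaply borrow another's detection at about $N^{2/3}$ places, up to logarithms.

### 1.1. Contributions

- We construct an exact dual certificate under deterministic conditions, uniformly in $\varepsilon$ (Proposition 3.4).
- We deduce an untangling theorem for random sources with adversarial localisation errors (Theorem 2.3).
- We show that the resulting frame rate is optimal among all methods (Theorem 2.4).
- We show that a larger relaxation parameter creates rebounds, at exactly the rate of our upper bound (Theorem 2.5).

### 1.2. Paper outline

Section 2 states the results and Section 3 builds the certificate. Section 4 verifies its hypotheses for random sources, and Section 5 proves the lower bounds. The appendices contain the estimates on single paths.

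### 1.3. Notations

Let $d\ge2$ and $\mathbb M_d=\mathbb R^d\times\mathbb S^{d-1}$. For a unit vector $e$, $|v\wedge e|$ is the norm of the component of $v$ orthogonal to $e$. For $N,T\ge2$ and $\varepsilon\in[0,1]$, put
$$h=1/T,\qquad t_k=kh,\qquad \ell=\max(h,\varepsilon),\qquad r=\sqrt{\ell h},$$
so that $h\le r\le\ell$. Let $\kappa=1+\log(1/\ell)$ if $d=2$, and $\kappa=1$ otherwise. Positive constants $C,c$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d$ and on the bound $V$ of Definition 2.1. Subscripts indicate further dependence.

We use the norms $\|v\|_e=|v|+|v\wedge e|/\ell$, which satisfy
$$\|v\|_{e'}\le(1+|e\wedge e'|/\ell)\,\|v\|_e.\tag{1}$$
The ball $Q_e(s)=\{\|v\|_e\le s\}$ is comparable to a cylinder of length $s$ and radius $s\ell$. Two such cylinders overlap along a length of order $s\ell/(\ell+|e\wedge e'|)$. Hence
$$|Q_e(s)|\asymp s^d\ell^{d-1},\qquad\int_{\mathbb S^{d-1}}|Q_e(s)\cap Q_{e'}(s)|\,de'\asymp(s\ell)^d\kappa.\tag{2}$$

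## 2. The lifted problem: setting and main results

### 2.1. An energy on lifted paths

The Reeds–Shepp action of a path $(z,m):[0,1]\to\mathbb M_d$ is
$$w_\varepsilon(z,m)=\int_0^1|\dot z\cdot m|^2+\varepsilon^{-2}|\dot z\wedge m|^2+|\dot m|^2\,dt.$$
This is the quadratic action of [3, Section 4], with the steering weight normalised to $1$ by a dilation. For $\varepsilon=0$ we impose $\dot z\wedge m=0$. For $\varepsilon=1$ the optimal orientation is constant, and we recover the Benamou–Brenier action. The associated distance $D$ is finite and continuous, and minimising geodesics exist [8, 15]. The map $(z,m)\mapsto(z,-m)$ is an isometry.

**Definition 2.1 (Sources).** Fix $V\ge1$. A Lipschitz curve $x:[0,1]\to\mathbb R^d$ is *admissible* if $\dot x=sn$, where $1/V\le s\le V$ and $n$ is a $V$-Lipschitz unit vector field. A random admissible curve is *regular* if, for each $t$, the law of $(x(t),n(t))$ has density at most $V$ on $\mathbb M_d$.

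Consider admissible sources $x_1,\dots,x_N$ with amplitudes $\alpha_i>0$, and put $n_i^k=n_i(t_k)$. The *detections* $x_i^k$ satisfy
$$|x_i^k-x_i(t_k)|\le\ell h.\tag{3}$$
We observe the unlabelled frames $\rho_k=\sum_i\alpha_i\delta_{x_i^k}$. With $\mathrm{ev}_k(z,m)=z(t_k)$, the lifted problem is
$$\min_{\sigma\ge0}\int w_\varepsilon\,d\sigma\quad\text{subject to}\quad(\mathrm{ev}_k)_\sharp\sigma=\rho_k,\quad0\le k\le T.\tag{$\mathcal P_\varepsilon$}$$

An *itinerary* is a sequence of labels $\mathbf j=(j_0,\dots,j_T)$. The least action of a path through the corresponding detections is
$$\mathsf c(\mathbf j)=\min_{m_0,\dots,m_T}\frac1h\sum_{k<T}D\big((x_{j_k}^k,m_k),(x_{j_{k+1}}^{k+1},m_{k+1})\big)^2.$$
Write $\mathsf c_i=\mathsf c(i,\dots,i)$. The true linking costs $\sum_i\alpha_i\mathsf c_i$.

**Definition 2.2.** The problem *untangles* if the detections in each frame are distinct and every minimiser is concentrated on paths with constant itinerary.

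### 2.2. The thresholds

Two quantities govern the problem:
$$\Lambda_1=N^2(h\ell^5)^{(d-1)/2}=N^2(\ell^2r)^{d-1},\qquad\Lambda_2=N^2h^{d-1}\ell^d\kappa.$$
The first counts nearly tangential encounters. The second counts pairs of detections that can be exchanged within one frame. If $\varepsilon\le h$, then $\Lambda_1\le\Lambda_2=N^2h^{2d-1}\kappa$.

**Theorem 2.3 (Untangling).** *Let the sources be independent and regular, and let $\varepsilon\in[0,1]$. With probability at least $1-C(\Lambda_1+\Lambda_2)$, the problem untangles for all amplitudes and all detections satisfying (3). On the same event, every feasible $\sigma$ satisfies*
$$\int w_\varepsilon\,d\sigma\ge\sum_i\alpha_i\mathsf c_i+h\,\sigma(\text{paths with non-constant itinerary}).\tag{4}$$

**Theorem 2.4 (No method does better).** *Let $V$ be large enough in terms of $d$, and let all amplitudes equal $1$.*

1. *There is a model of i.i.d. regular sources satisfying (3) in which any estimator finds the true linking with probability at most $C/\Lambda_2+C/N$. If $\ell=h$, its detections are exact.*
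2. *If $d=2$, there is a model of i.i.d. regular sources with exact detections in which any estimator correctly matches the first frame to the last with probability at most $1/2+C/(N^2h^3)+C/N$.*

Part 2 shows that the planar exponent $2/3$ remains optimal if temporary linking errors are forgiven.

A *random copy* of a curve $y$ is $o+Ry$. Here $R$ is uniform in $O(d)$, and $o$ is independent and uniform in the centred ball of radius $10(1+\max|y|)$. Random copies of an admissible curve are regular, after increasing $V$.

**Theorem 2.5 (The price of relaxation).** *Let $y$ be any admissible curve not contained in a line, and let $\bar\varepsilon<1$. Take independent random copies of $y$ with exact detections. There are $h_0,C>0$, depending on $y$ and $\bar\varepsilon$, such that the following hold for $h\le h_0$.*

1. *If $h\le\varepsilon\le\bar\varepsilon$, the problem untangles with probability at most $C/\Lambda_1+C/N$.*
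2. *If $\varepsilon=1$, it untangles with probability at most $C/(N^2h^{d-1})+C/N$.*

*Conversely, $(\mathcal P_1)$ untangles any independent regular sources with probability at least $1-CN^2h^{d-1}$.*

Thus, for $\varepsilon\le\bar\varepsilon$ and $T\to\infty$, the worst-case failure probability tends to $0$ if $\Lambda_1+\Lambda_2\to0$, and to $1$ if $\Lambda_1+\Lambda_2\to\infty$. Together with the case $\varepsilon=1$, this gives the table. The planar requirement $T\gg\varepsilon^5N^4$ has a small prefactor when $\varepsilon$ is small, so it is consistent with the experiments of [3].

**Remark 2.6 (Blurred frames).** Let $\Phi_k$ be measurement operators with continuous kernels on a compact set $\mathcal X$ containing the detections. Assume that $\Phi_0$ controls the mass of positive measures, and that $\rho_k$ is the only positive measure with image $\Phi_k\rho_k$. Gaussian blur observed on an open set is an example. Given data $f_k$ with noise level $\delta$, let $\sigma_\beta$ minimise
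$$\sum_k\|\Phi_k(\mathrm{ev}_k)_\sharp\sigma-f_k\|^2+\beta\int w_\varepsilon\,d\sigma$$
among positive measures whose frames lie in $\mathcal X$. If $(\mathcal P_\varepsilon)$ untangles, the image of $\sigma_\beta$ on $\mathcal X^{T+1}$ converges weakly to the true linking as $\beta\to0$ and $\delta^2/\beta\to0$. Indeed, comparison with the truth bounds the mass and sends the residual to zero. It also shows that every weak limit has optimal cost, since the cost is continuous on $\mathcal X^{T+1}$.

## 3. A dual certificate for the lifted problem

This section is deterministic. We assume $\ell\le\ell_0$, for a small constant $\ell_0(d,V)$.

### 3.1. Estimates along one source

Put $L=14\lceil\ell/h\rceil$. Suppose the frames $k<k'$ and $l$ lie within $4L$ of one another, and let $\tau=(k'-k)h$. Then $x_i^{k'}-x_i^k=sn_i^l+O(\ell\tau)$ with $\tau/V\le s\le V\tau$. So, for every unit vector $e$,
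$$\|x_i^{k'}-x_i^k\|_e\asymp\tau\,(1+|n_i^l\wedge e|/\ell).\tag{5}$$
The upper bound does not need $\ell\le\ell_0$.

The next two lemmas are proved in Appendix A. The first is a form of the classical ball-box estimate [15].

**Lemma 3.1.** *Let $D=D((z,m),(z+u,m'))$, and let $\omega$ be the angle between $m$ and $m'$.*

(a) *We have $\omega\le D$, $|u|\le D$ and $\|u\|_m\le(2+D/\ell)\sqrt{D^2-\omega^2}$.*

(b) *If $\|u\|_m\le Kh$ and $\omega\le K\ell$, then $D^2\le\omega^2+C_Kh^2$.*

Let $\mathsf c_i[a,b]$ be the least action of following source $i$ from frame $a$ to frame $b$, with free orientations. Put $F_i(k)=\mathsf c_i[0,k]$.

**Lemma 3.2 (Gluing).** *For $a\le b$,*
$$0\le F_i(b)-F_i(a)\le\mathsf c_i[a,b]+C\ell,\qquad\mathsf c_i[a,b]\le Ch(b-a).$$

### 3.2. Separation conditions

Step $k$ joins frames $k$ and $k+1$. Partition the steps into *blocks* of between $L$ and $2L$ consecutive steps. A block $B=[a,b]$ *owns* the frames $B^\circ=\{a+1,\dots,b\}$, together with frame $0$ if $a=0$. A *window* $W$ is one block or two consecutive blocks. We write $n_i^W$ for the direction of source $i$ at its first frame.

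**Definition 3.3.** Let $A\ge1$. A *chain* of direction $e$ in $W$ is a sequence of labels $(j_k)_{k\in W}$ with
$$\sum_{\text{steps of }W}\|x_{j_{k+1}}^{k+1}-x_{j_k}^k\|_e^2\le A^2r^2.$$
Write $i\to_kj$ if $i\ne j$ and $\|x_j^k-x_i^k\|_{n_i^k}\le Ah$. In this case $(j,k)$ is a *decoy*, and $S$ denotes the set of decoys. The sources are *$A$-separated* if:

- **(H1)** no chain visits more than seven sources;
- **(H2)** no chain in $W$ of direction $n_i^W$ visits both $i$ and some $j\ne i$ with $|n_j^W\wedge n_i^W|\le A\ell$;
- **(H3)** there is no configuration $l\to_ki\to_kj$, even with $l=j$;
- **(H4)** each source is a decoy in at most one frame of each block.

By (H3), the detections in each frame are then distinct.

### 3.3. The certificate

**Proposition 3.4.** *There is $A=A(d,V)$ such that, for $A$-separated sources, there are numbers $\phi_i^k$ with*
$$\sum_k\phi_i^k=\mathsf c_i\quad\text{for all }i,\qquad\sum_k\phi_{j_k}^k\le\mathsf c(\mathbf j)-h\quad\text{for all non-constant }\mathbf j.$$

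Integrating against a feasible $\sigma$ gives (4), and hence untangling.

The increments of $F_i$ nearly form such a certificate, but they may reward a visit to a decoy. We lower the reward on each decoy and return the difference to its source over the whole block.

*Proof.* We use a threshold $M\ge1$, chosen in Step 5 in terms of $d,V$ only. Then $A$ is taken large in terms of $M$. Constants without a subscript depend on neither.

Fix an itinerary and optimal orientations $m_k$. For step $k$, let $u_k$ be the displacement, $\omega_k$ the turning angle and $D_k$ the distance travelled. Put
$$J_k=D_k^2-\omega_k^2,\qquad E[a,b]=\sum_{a\le k<b}D_k^2/h.$$
A block is *cool* if its energy $E$ is at most $M\ell$, and *hot* otherwise. A *stretch* is a maximal union of consecutive cool blocks.

**Step 1: each stretch has a leader.** Let $W$ be a window of cool blocks, and let $m$ be the orientation at its first frame. Then $\sum_WD_k^2\le2Mr^2$, so $\sum_WD_k\le C_M\ell$ by Cauchy–Schwarz. All orientations in $W$ thus lie within $C_M\ell$ of $m$. Lemma 3.1(a) and (1) give $\|u_k\|_m^2\le C_MJ_k$. The labels therefore form a chain, and there are at most seven of them by (H1).

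Each block of $W$ contains at least $\ell/h$ disjoint groups of seven consecutive steps. In one group, $\sum\|u_k\|_m^2\le C_Mh^2$. Two of its eight frames have the same label $i$, and (5) yields $|n_i^W\wedge m|\le C_M\ell$. By (1) and then (H2),
$$\|u_k\|_{n_i^W}^2\le C_MJ_k\ \text{ in }W,\qquad|n_j^W\wedge n_i^W|>A\ell\ \text{ for every other visited }j.\tag{6}$$
For $A$ large, $i$ is the only visited source aligned with $m$ up to $C_M\ell$. We call it the *leader*. Applying this to a window of two blocks shows that the leader is constant along a stretch.

**Step 2: comparison with the leader.** Let $[a,b]$ be a stretch with leader $i$. A frame is *stray* if its label is not $i$. Let $\mathcal K$ be the set of steps of the stretch with a stray endpoint. Put $\iota=0$ if $[a,b]=[0,T]$, and $\iota=1$ otherwise. We claim that
$$E[a,b]\ge F_i(b)-F_i(a)-C\ell\iota+\sum_{k\in\mathcal K}\Big(\frac{J_k}h-P_0h\Big),\qquad P_0=\min\Big(\frac{C\ell}h,\,C_M\Big).\tag{7}$$
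If $\mathcal K$ is empty, this follows from Lemma 3.2 and the definition of $F_i$. Otherwise we prove it for each of the two values in the minimum.

*Cutting.* The steps outside $\mathcal K$ form at most $2|\mathcal K|$ runs along source $i$. By Lemma 3.2, the energy of each run is at least the increment of $F_i$ minus $C\ell$. On each step of $\mathcal K$, the increment of $F_i$ is at most $C\ell$ and the energy is at least $J_k/h$. This proves (7) with $C\ell/h$.

*Repairing.* Move every stray position to $x_i^k$ and keep all orientations. Only the steps in $\mathcal K$ change. By Step 1, (5) and Lemma 3.1(b), their new squared distances are at most
$$\omega_k^2+C_Mh^2=D_k^2-J_k+C_Mh^2.$$
The new energy is at least $\mathsf c_i[a,b]\ge F_i(b)-F_i(a)-C\ell\iota$. This proves (7) with $C_M$.

**Step 3: distant stray frames are expensive.** A stray frame $k$ owned by the stretch is *near* if $i\to_kj_k$, and *far* otherwise. We claim that
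$$\sum_{k\in\mathcal K}J_k\ge c_MA^2h^2\,\#\{\text{far frames}\}.\tag{8}$$
Let $k\in B^\circ$ be far. One of $[k,k+7]$ and $[k-7,k]$ lies in $B$. We measure displacements along the itinerary in the norm $\|\cdot\|_{n_i^B}$.

- If the label $i$ occurs in this interval, the displacement from $k$ to its closest occurrence is at least $cAh-Ch$, by (1) and (5).
- Otherwise some label $j\ne i$ occurs twice. The displacement between these occurrences is at least $cAh$, by (5) and (6).

In both cases the displacement is a sum of at most seven steps of $\mathcal K$. By (6), one of them has $J\ge c_MA^2h^2$. Each step is used for at most fourteen frames, which proves (8).

**Step 4: the potential.** By Lemma 3.2, there is $C_0$ with $0\le F_j(b')-F_j(a')\le C_0h|B^\circ|$ for every block $B=[a',b']$. Set $P=4P_0+2C_0+2$. Let $s_j(B)$ count the frames $k\in B^\circ$ with $(j,k)\in S$. It is at most $1$ by (H4). For $k\in B^\circ$, define
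$$\phi_j^k=\frac{F_j(b')-F_j(a')+Ph\,s_j(B)}{|B^\circ|}-Ph\,\mathbf 1_S(j,k).$$
These numbers do not depend on the itinerary. Their sum over $B^\circ$ is $F_j(b')-F_j(a')$, so $\sum_k\phi_j^k=\mathsf c_j$.

The fraction lies in $[0,(C_0+P/L)h]$. Since $P_0\le C\ell/h$, we have
$$\phi_j^k\le Ch,\qquad\text{with }C\text{ independent of }M.\tag{9}$$

Return to the stretch with leader $i$. At a near frame, $(j_k,k)\in S$, and $(i,k)\notin S$ by (H3). Hence
$$\phi_i^k-\phi_{j_k}^k\ge(P-P/14-C_0)h\ge(2P_0+1)h.$$
At a far frame, $\phi_i^k-\phi_{j_k}^k\ge-2Ph$. Since $P\le C_M$, we can choose $A$ with $c_MA^2\ge3P$.

Let $\nu$ be the number of stray frames owned by the stretch, so that $|\mathcal K|\le2\nu+\iota$. Combining these bounds with (7), (8) and $P_0h\le C\ell$ gives
$$E[a,b]-\sum_{k\text{ owned}}\phi_{j_k}^k\ge h\nu-C\ell\iota.\tag{10}$$

**Step 5: summation.** If no block is hot, the only stretch is $[0,T]$. A non-constant itinerary has $\nu\ge1$, and (10) concludes.

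Suppose there are $H\ge1$ hot blocks. By (9), the energy of each exceeds its potential by at least $(M-C)\ell$. There are at most $H+1$ stretches, so
$$\mathsf c(\mathbf j)-\sum_k\phi_{j_k}^k\ge H(M-C)\ell-(H+1)C\ell.$$
These constants do not depend on $M$. For $M$ large, the right side is at least $\ell\ge h$. ∎

## 4. Random sources are separated

*Proof of Theorem 2.3.* We may assume $\Lambda_1,\Lambda_2\le1$.

First suppose $\ell>\ell_0$. By Lemma 3.1(b), $\mathsf c_i\le C$. If the sources always stay $K\sqrt h$ apart, with $K$ large, any non-constant itinerary costs at least $(K\sqrt h-Ch)^2/h\ge1+\max_i\mathsf c_i$. Then $\phi_i^0=\mathsf c_i$, and $\phi_i^k=0$ for $k>0$, is a certificate. Sampling time with mesh $\sqrt h$ bounds the exceptional probability by $CN^2h^{(d-1)/2}\le C\Lambda_1$.

Now let $\ell\le\ell_0$. We verify the hypothesis of Proposition 3.4. An error allowed by (3) has norm $\|\cdot\|_e$ at most $2h$. Thus a violation of (H1)–(H4) by the detections gives a violation by the true positions, with $A+C$ in place of $A$. We may therefore use true positions. There are $O(1/\ell)$ windows.

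**Links.** Given $W$ and $e$, call $i$ and $j$ *linked* if $\|x_j(t_{k\pm1})-x_i(t_k)\|_e\le2Ar$ for two consecutive frames of $W$. Shifting both times by $\ell r$ changes this norm by $O(r)$. It suffices to test $O(1/r)$ times, with a larger constant. By (2), given $e$ and all sources other than $j$, the probability of a link is at most $C\mu$, where
$$\mu=(\ell r)^{d-1},\qquad N\mu=\Lambda_1^{1/2}r^{(d-1)/2}\le r^{(d-1)/2}.$$
If we also require $|n_j^W\wedge e|\le A\ell$, the bound becomes $C\mu\ell^{d-1}$.

**Condition (H1).** By (1), we may take the direction in an $\ell$-net of the sphere. The first eight sources visited by a chain form a tree of links. Exposing them in order bounds the failure probability by
$$C\ell^{-d}N(N\mu)^7=C\Lambda_1\ell^{1-2d}(N\mu)^6\le C\Lambda_1\ell^{d-2}\le C\Lambda_1.$$

**Condition (H2).** Suppose (H1) holds and (H2) fails. With $e=n_i^W$, there is a simple path of links $i=i_0,\dots,i_q=j$, where $q\le6$. Expose the sources in this order.

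If $q=1$, both sources have bounded speed in the norm $\|\cdot\|_e$, so a time mesh $r$ suffices. This case contributes at most
$$C\ell^{-1}N^2\cdot\frac\ell r\cdot r^d\ell^{d-1}\cdot\ell^{d-1}=C\Lambda_1.$$

If $q\ge2$, we bound the conditional probability for $j$ in two ways. The first bound is $C\mu\ell^{d-1}$. For the second, the chain has length at most $C\ell$ in the norm $\|\cdot\|_e$, and both $i$ and $j$ move by at most $C\ell$ in this norm. So $x_j-x_i\in Q_e(C\ell)$ at the start of $W$. With the alignment condition, this has probability at most $C\ell^{3d-2}$.

The geometric mean of the two bounds is at most $C\ell^{2d-1}r^{(d-1)/2}$. This case therefore contributes at most
$$C\ell^{-1}N^2(N\mu)^{q-1}\ell^{2d-1}r^{(d-1)/2}\le C\Lambda_1.$$

**Conditions (H3) and (H4).** Given either of the two sources, $i\to_kj$ has probability at most $Ch^d\ell^{d-1}$. There are three kinds of violation.

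- *Two arrows in one block, involving three distinct sources.* These contribute at most $CN^3h^{-1}(\ell/h)(h^d\ell^{d-1})^2\le C\Lambda_2N\mu\le C\Lambda_2$.
- *A mutual pair $i\to_kj\to_ki$.* By (2), these contribute at most $CN^2h^{-1}(h\ell)^d\kappa=C\Lambda_2$.
- *The same arrow at two frames $k<k'$ of a block.* Then $\|x_j^{k'}-x_j^k\|_{n_i^k}\le C(k'-k)h$, so $|n_j^k\wedge n_i^k|\le C\ell$ by (5). These contribute at most $CN^2h^{d-1}\ell^{2d-2}\le C\Lambda_2$. ∎

## 5. Sharpness of the thresholds

Each lower bound counts obstructions between pairs of sources.

**Lemma 5.1.** *Let $X_1,\dots,X_N$ be i.i.d. and let $Y=Y(X_1,X_2)\ge0$. Suppose that $\mathbb EY\ge c\lambda$, and that $\mathbb EY^2$, $\mathbb E[Y|X_1]$ and $\mathbb E[Y|X_2]$ are at most $C\lambda$. Then $Z=\sum_{i<j}Y(X_i,X_j)$ is at least $c'N^2\lambda$, except with probability $C'/(N^2\lambda)+C'/N$.*

*Proof.* Disjoint pairs are independent, so $\operatorname{Var}Z\le C(N^2\lambda+N^3\lambda^2)$. Apply Chebyshev's inequality. ∎

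### 5.1. Limits for every method

*Proof of Theorem 2.4, part 1.* Take $o$ uniform in the ball of radius $10$, and $v$ independent and uniform on the sphere. Given these, let $\zeta^0,\dots,\zeta^T$ be independent and uniform in $Q_v=Q_v(c_0h)$, with $c_0$ small. The detections of the source are
$$x^k=o+t_kv+\zeta^k.$$

Let $\chi$ be a smooth bump supported in $(-1/2,1/2)$ with $\chi(0)=1$. If $\ell=h$, take the trajectory
$$x(t)=o+tv+\sum_k\zeta^k\chi\big((t-t_k)/h\big).$$
The components of $\dot x$ along and across $v$ are $1+O(c_0)$ and $O(h)$. Those of $\ddot x$ are $O(1/h)$ and $O(1)$. Thus $\dot x\wedge\ddot x=O(1)$, and the curve is admissible.

If $\ell>h$, put only the component of $\zeta^k$ along $v$ into the trajectory. The remainder is an error allowed by (3). In both cases the source is a random shape moved by an independent uniform rotation and translation, so it is regular.

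For two sources, let $Y$ count the frames $k\ge1$ at which
$$v_1\cdot v_2\le0,\qquad\zeta_1^k\in\tfrac12Q_{v_1},\qquad\zeta_2^k\in\tfrac12Q_{v_2},\qquad x_1^k-x_2^k\in\tfrac12(Q_{v_1}\cap Q_{v_2}).$$
Since $|v_1-v_2|\ge\sqrt2$ on this event, $Y\le C$. Integrating over one origin and using (2), we see that Lemma 5.1 applies with $\lambda=h^{-1}(h\ell)^d\kappa$.

Reveal to the estimator all $(o_i,v_i)$ and the labels in frame $0$. The posterior is uniform on the labellings for which $x_i^k\in o_i+t_kv_i+Q_{v_i}$ for all $i,k$. Each event counted by $Z$ gives a different such labelling, by one transposition. The success probability is therefore at most $\mathbb E[1/(1+Z)]\le C/\Lambda_2+C/N$. ∎

*Proof of Theorem 2.4, part 2.* Start from $(x^0,\theta^0)$ uniform on the product of the disc of radius $10$ and the circle. Set
$$x^{k+1}=x^k+R_{\theta^k}(s_k,s_k'),\qquad\theta^{k+1}=\theta^k+\omega_k.$$
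The increments $(s_k,s_k',\omega_k)$ are independent and uniform in
$$[h,2h]\times[-h^2/10,h^2/10]\times[-h/10,h/10].$$
Join consecutive points by cubic Hermite graphs with these tangent directions. Their curvature is bounded, and we obtain a regular source.

Take $\ell=h$ in the norms. Let $\mathcal E_k$ be the event that
$$\|x_2^k-x_1^k\|_{n_1^k}\le\eta h,\qquad|\theta_2^k-\theta_1^k|\le\eta h,$$
and that both $k$-th increments lie in the concentric box of half the size. For a small constant $\eta$, exchanging the two successors then gives two allowed increments. By (2), $\mathbb P(\mathcal E_k)\asymp h^4$, and the upper bound also holds given either source.

We next bound repeated encounters. On $\mathcal E_k$, condition on source 1 and on source 2 up to frame $k+1$. Let $q\ge5$.

- The angular condition in $\mathcal E_{k+q}$ confines $\omega_{k+2}+\dots+\omega_{k+q-1}$ to a fixed interval of length $Ch$. This has probability at most $Cq^{-1/2}$.
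- Now fix all increments except $\omega_{k+1}$. Varying it rotates $x_2^{k+q}-x_2^{k+2}$. Each step of this vector makes an angle at most $1/2$ with $n_1^{k+q}$. So its coordinate across $n_1^{k+q}$ is monotone in $\omega_{k+1}$, with derivative at least $cqh$. The spatial condition thus has probability at most $C/q$.

Hence $\mathbb P(\mathcal E_{k+q}\mid\mathcal E_k)\le Cq^{-3/2}$, which is summable. Lemma 5.1 applies to $Y=\sum_k\mathbf 1_{\mathcal E_k}$ with $\lambda=h^3$.

Reveal the orientation of every detection. Under the posterior, the matchings between consecutive frames are independent and uniform among the allowed ones. If $Z>0$, some step has at least two allowed matchings. Once the other steps are fixed, these give different matchings from the first frame to the last. No guess then has posterior probability above $1/2$. ∎

### 5.2. Rebounds caused by the relaxation

Here and in Appendix B, constants may depend on $y$ and $\bar\varepsilon$. Let $h\le\varepsilon\le\bar\varepsilon$, so that $\ell=\varepsilon$. Let $(z,m)$ be a path of least action $w$ through the points $y(t_k)$.

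For a time $t$ between two frames, let $w^-$ and $w^+$ be its actions on $[0,t]$ and $[t,1]$. Let $U^-(p)$ and $U^+(p)$ be the least actions on these intervals of paths that pass through the corresponding $y(t_k)$ and equal $p$ at time $t$.

**Lemma 5.2.** *For $h\le h_0$, there is an $r$-separated set $\mathcal T$ of at least $c/r$ times such that each $t\in\mathcal T$ satisfies*
$$c\le|\dot m(t)|\le C,\qquad|m(t)\cdot n(t)|\ge c,\qquad|z(t)-y(t)|\le Ch.$$
*Moreover, if $\theta=|m'-m(t)|\le\varepsilon$ and $\|\Delta\|_{m(t)}\le\eta r$ with $\eta\le1$, then*
$$U^\pm(z(t)+\Delta,m')\le w^\pm\mp2\dot m(t)\cdot(m'-m(t))+C\theta^2/\varepsilon+C\eta\varepsilon.\tag{11}$$

The proof is in Appendix B. We combine it with the classical idea of exchanging two minimisers and rounding the corners, as in Mather's crossing lemma [14].

*Proof of Theorem 2.5, part 1.* Two copies of $y$ have the optimal lifts
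$$(z_1,m_1)=(o_1+R_1z,\,R_1m),\qquad(z_2,m_2)=(o_2+R_2z,\,-R_2m).$$
For $t\in\mathcal T$, let $\mathcal E_t$ be the event that, at time $t$,
$$|m_1-m_2|\le\eta\varepsilon,\qquad\|z_1-z_2\|_{m_1}\le\eta r/2,\qquad\dot m_1\cdot\dot m_2\le0.$$

On this event, obtain $m'$ by turning $m_1(t)$ through an angle $s\varepsilon$ in the direction $-\dot m_1(t)$. Follow source 1 before $t$ and source 2 afterwards, passing through $(z_1(t),m')$. By (11), this itinerary costs at most
$$w+\varepsilon(-cs+Cs^2+C\eta).$$
Choosing first $s$ and then $\eta$ small makes this less than $w$. By symmetry, the same holds with the two sources exchanged. Moving mass $\min(\alpha_1,\alpha_2)$ onto these two itineraries preserves all frames and lowers the cost. So the true linking is not optimal.

It remains to count. The first condition has probability $\asymp\varepsilon^{d-1}$. The reflection reversing $\dot m(t)$ fixes $m(t)$. Composing $R_2$ with it shows that the third condition holds with conditional probability at least $1/2$. Integrating over $o_2$ gives
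$$\mathbb P(\mathcal E_t)\asymp r^d\varepsilon^{2(d-1)},$$
and the upper bound also holds given either source.

For $\eta$ small, the encounter is head-on. Indeed, for one choice of $e=\pm m_1(t)$ we have $e\cdot R_1n(t)\ge c$ and $e\cdot R_2n(t)\le-c/2$. The sources are within $Cr$ at time $t$, and then separate at a rate $c'$ for a time $c'$. Thus $\mathcal E_{t'}$ cannot also occur when $C'r\le t'-t\le c'$.

Therefore $Y=\sum_{t\in\mathcal T}\mathbf 1_{\mathcal E_t}\le C$. Lemma 5.1 applies with $\lambda=(\varepsilon^2r)^{d-1}$, for which $N^2\lambda=\Lambda_1$. ∎

*Proof of Theorem 2.5 for $\varepsilon=1$.* The cost is now $\sum_k|u_k|^2/h$. Exchanging two tails at step $k$ changes it by
$$\frac2h\,(x_1^k-x_2^k)\cdot(x_1^{k+1}-x_2^{k+1}).$$
This is negative when $x_1^k-x_2^k$ lies in a ball whose diameter is the difference of the two steps. If $n_1^k\cdot n_2^k\le-1/2$, this ball has volume $\asymp h^d$. As above, such encounters occur at most $C$ times per pair. Lemma 5.1 applies with $\lambda=h^{d-1}$.

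Conversely, for a large constant $K$, the sources are $Kh$ apart in every frame, except with probability $CN^2h^{d-1}$. Each detection then has its true successor as its unique nearest neighbour in the next frame. So $(\mathcal P_1)$ untangles. ∎

## 6. Conclusion and outlook

With $\varepsilon\le1/T$, the Reeds–Shepp lift untangles curves of bounded curvature at the best possible frame rate, and passing to measures on paths loses nothing in order. A larger $\varepsilon$ tolerates localisation errors of size $\varepsilon h$, but it allows rebounds at the rate $\Lambda_1$. The relaxation parameter should therefore be tied to the time step and to the localisation accuracy.

Our results concern exact minimisers in the balanced case, and the constants are not optimised. The treatment of blur is only qualitative. Regularity also excludes sources confined to one common curve. Varying amplitudes, missed detections and the recovery of most trajectories below the threshold remain open.

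## Appendix A. Metric estimates and gluing

*Proof of Lemma 3.1.* (a) Parametrise a minimising geodesic on $[0,1]$ at constant speed. Its turning action is at least $\omega^2$, so its positional action is at most $J=D^2-\omega^2$. Thus $|u|\le\sqrt J$. The orientation stays within $D$ of $m$, so $|u\wedge m|\le(\varepsilon+D)\sqrt J$.

(b) If $\varepsilon\ge h$, move along the straight segment while turning along a great circle, both at constant speed. The transverse velocity is at most $C_K\varepsilon h$, which gives the bound.

If $\varepsilon<h$, write $u=am+be$, where $e\perp m$ is a unit vector, $|a|\le Kh$ and $0\le b\le Kh^2$. Turn by the angle $h$ towards $e$, advance by $b/\sin h$, and turn back. Then move by $a-b\cot h$ along $m$, and turn to $m'$. This horizontal path has length at most $C_Kh$. ∎

*Proof of Lemma 3.2.* By (5) and Lemma 3.1(b), each step of the true lift $(x_i^k,n_i^k)$ has length at most $C_1h$. This bounds $\mathsf c_i[a,b]$. Monotonicity of $F_i$ follows by restricting paths.

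Let $G[a,b]$ be the least action along source $i$ when the end orientations must be $\pm n_i^a$ and $\pm n_i^b$, with free signs. We claim that
$$G[a,b]\le\mathsf c_i[a,b]+C\ell.$$
Take a minimiser for $\mathsf c_i[a,b]$. Call a step $k\in[a+L,b-L]$ *slow* if its length is at most $C_1h$. If there is no slow step, the true lift is cheaper on all but at most $2L$ steps, and the claim follows.

Otherwise, let $k_-$ and $k_+$ be the first and last slow steps. By Lemma 3.1(a) and (5), the orientation at frame $k_\pm$ lies within $C\ell$ of the true direction, up to sign. Keep the minimiser on $[k_-,k_+]$. On the $L$ steps on either side, interpolate the orientation uniformly to the true one, with the appropriate sign. By (5) and Lemma 3.1(b), this costs at most $C\ell$.

Use the true lift, with these signs, on the remaining steps. Their number equals the number of steps in $[a+L,k_-)\cup(k_+,b-L]$. Those steps have been discarded and each cost more than $C_1^2h$. This proves the claim.

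Two paths with such end orientations can be concatenated, after reversing the orientation of one if needed. Hence
$$F_i(b)\le G[0,a]+G[a,b]\le F_i(a)+\mathsf c_i[a,b]+C\ell.\qquad∎$$

## Appendix B. Variations of an optimal lift

*Proof of Lemma 5.2.* Comparison with $(y,n)$ gives $w\le C$.

**The optimal lift turns.** We claim that $\int|\dot m|\,|m\cdot n|\ge c$ for $h\le h_0$. Otherwise, take a sequence with $h\to0$ and $\varepsilon\to\varepsilon_*\le\bar\varepsilon$ along which the integral tends to zero. A subsequence of $(z,m)$ converges weakly in $H^1$, and uniformly, to some $(y,m_*)$. By lower semicontinuity, $m_*$ is locally constant on $O=\{m_*\cdot n\ne0\}$.

If $\varepsilon_*=0$, then $\dot y\wedge m_*=0$. Thus $m_*=\pm n$ and $n$ is constant, a contradiction.

If $\varepsilon_*>0$, comparison with the paths $(y,m')$ shows that $m_*$ minimises
$$\int|\dot m'|^2-(\varepsilon_*^{-2}-1)(\dot y\cdot m')^2\,dt.$$
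The constant competitor $n(0)$ gives a negative value, so $O$ is not empty. On $O$, the Euler–Lagrange equation forces $n=\pm m_*$. The continuous function $|m_*\cdot n|$ thus takes only the values $0$ and $1$. So $O=[0,1]$ and $n$ is again constant. This proves the claim.

**Good times.** Since $\int|\dot m|^2\le C$, we have $|\dot m|\,|m\cdot n|\ge c$ on a set of measure at least $c$. Remove the times within $h/K$ of a frame, and those where the maximal function of the action density exceeds $K$. By the Hardy–Littlewood inequality, this removes measure at most $C/K$.

Fix $K$ large, and let $\mathcal T$ be a maximal $r$-separated subset of what remains. For $t\in\mathcal T$, the action within time $s$ of $t$ is at most $Cs$, for all $s>0$. The path is a smooth geodesic between frames, so the first assertions of the lemma follow.

**Changing the orientation.** Choose an antisymmetric matrix $\Omega$ with $e^\Omega m(t)=m'$ and $|\Omega|\le C\theta$. Put $\chi(t')=(1-|t'-t|/\varepsilon)_+$. Let $f^\pm(s)$ be the actions of $(z,e^{s\chi\Omega}m)$ on the two sides of $t$.

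The first variation has the form $\int(\dot\chi g+\chi g_1)$, where $g=2\dot m\cdot\Omega m$ and $g_1\in L^1$. The orientation is unconstrained, so over $[0,1]$ this vanishes for every Lipschitz test function. Hence $\dot g=g_1$ and $g(0)=g(1)=0$. It follows that
$$(f^\pm)'(0)=\mp g(t)=\mp2\dot m(t)\cdot(m'-m(t))+O(\theta^2).$$
The turning term of the perturbed path is $|\dot m+s\dot\chi\Omega m|^2$. Differentiating it and the positional term twice gives
$$|(f^\pm)''|\le\frac{C\theta^2}{\varepsilon^2}\int_{|t'-t|\le\varepsilon}(1+|\dot z|^2)\,dt'\le\frac{C\theta^2}\varepsilon.$$
This proves (11) for $\Delta=0$.

**Changing the position.** Add to $z$ an affine correction equal to $\Delta$ at $t$ and to $0$ at the adjacent frame. This interval has length between $h/K$ and $h$. On it, the modified orientation lies within $C\varepsilon$ of $m(t)$, and the positional action is at most $Ch$. The correction alone has action at most $C\eta^2r^2/h=C\eta^2\varepsilon$. By Cauchy–Schwarz, the total action increases by at most $C\eta r+C\eta^2\varepsilon\le C\eta\varepsilon$. ∎
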